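# The Sample Size Threshold for Matrix-Variate Regressions and Envelope Models

Claude

*Autonomous unpublished manuscript*

**Abstract**

Matrix-variate regression relates an $r\times m$ response to a $p_1\times p_2$ predictor through a bilinear mean and a Kronecker error covariance. When the four dimensions are comparable, a bounded number $n$ of observations suffices if either the mean or the covariance is known. We show that there is an all-or-nothing transition when both are unknown. If $n\le\max(p_1,p_2)+1$, the raw data are the only estimator of the regression function with bounded standardized risk, and the likelihood is unbounded. With a constant number of further observations, the regression function can be estimated at the same rate as when the covariance is known. For all dimensions and designs, maximum likelihood attains the parametric rate once $n$ exceeds a constant multiple of $\max(p_1,p_2,r/m,m/r)$. An envelope structure lowers the threshold from the predictor dimensions to the envelope dimensions. The upper bounds require no sparsity, signal strength or eigenvalue conditions.

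**Key Words:** Envelope; Kronecker covariance; matrix-valued response; minimax rate; phase transition.

## 1 Introduction

Studies with matrix-valued responses often have few experimental units. An EEG experiment, for example, may record thousands of time-by-channel measurements on each of about a hundred subjects. Such data can be analyzed only by exploiting the row and column structure, and it is important to know how small a sample that structure permits.

Viroli (2012), Hoff (2015) and Li and Zhang (2017) studied regressions with matrix or tensor responses. Ding and Cook (2018) combined a bilinear mean with a Kronecker covariance and extended the envelopes of Cook et al. (2010) to this model. Their efficiency theory holds the dimensions fixed. For high dimensions, they argued from the updates of their algorithm that estimation mainly requires

$$n\ge\max\{r/m,\ m/r,\ p_1/\min(p_2,m),\ p_2/\min(p_1,r)\}.\tag{1.1}$$

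This bound stays constant when all four dimensions grow together. Chen et al. (2021) developed the autoregressive version of the model. Chen and Tang (2024) allowed large responses, but required $n\gg p_1p_2$ and a block-diagonal error covariance.

Much more is known when there is no regression. Drton et al. (2021) and Derksen and Makam (2021) determined when the Kronecker covariance maximum likelihood estimator (MLE) exists. Franks et al. (2026) obtained error bounds free of condition numbers. He and Cheng (2026) showed that a sample size of order $\max(r/m,m/r)$ suffices for such bounds. These results are consistent with (1.1), but they treat the mean as known.

In this article we find the sample size needed when both the mean and the covariance are unknown. For $r=m=p_1=p_2=d$, the best uniformly attainable squared error of the standardized regression function is as follows, where $C$ is an absolute constant.

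| | $n\le d+1$ | $n\ge d+C$ |
|---|---|---|
| Covariance known | at most of order $d^2$ | of order $d^2$ |
| Covariance unknown | $(n-1)d^2$, the error of the raw data | of order $d^2$ |

Thus (1.1) is too optimistic by a factor of order $d$. At the correct threshold, a bounded number of observations reduces the error from order $d^3$ to order $d^2$. We also give finite-sample guarantees for the MLE and the envelope MLE at sample sizes that are optimal up to constants.

Section 2 describes the model and the estimators, and Section 3 introduces the envelope model. Section 4 states the results. All proofs are in the Supplement that follows.

## 2 Matrix-variate regression

### 2.1 Model formulation

The model is

$$Y_i=\mu+\beta_1X_i\beta_2^T+\varepsilon_i,\qquad \mathrm{vec}(\varepsilon_i)\sim N(0,\Sigma),\qquad \Sigma=\Sigma_2\otimes\Sigma_1,\tag{2.1}$$

for $i=1,\dots,n$. The errors are independent and the $X_i\in\mathbb R^{p_1\times p_2}$ are non-stochastic. The matrices $\beta_1\in\mathbb R^{r\times p_1}$, $\beta_2\in\mathbb R^{m\times p_2}$, $\Sigma_1>0$ and $\Sigma_2>0$ are unrestricted.

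We eliminate $\mu$ by passing to $N=n-1$ orthonormal contrasts of the observations, and we reuse the symbols $Y_i$ and $X_i$ for the contrasts. For an array $Z=(Z_1,\dots,Z_N)$, matrix products act on each $Z_i$, and $Z(v)$ is the matrix with columns $Z_1v,\dots,Z_Nv$. The model becomes

$$Y=M+E,\qquad M\in\mathcal M=\{\beta_1X\beta_2^T\},$$

with parameter $\theta=(M,\Sigma)$. We write $\|\cdot\|$ for the Euclidean or Frobenius norm, $\|\cdot\|_s$ for the spectral norm, and $\|Z\|_\Sigma^2=\sum_i\mathrm{vec}(Z_i)^T\Sigma^{-1}\mathrm{vec}(Z_i)$. Let

$$d=\min(r,m),\quad \rho=\max(r/m,m/r),\quad w=\max(p_1,p_2),$$
$$D_1=rp_1+mp_2,\qquad D=D_1+r^2+m^2.$$

The numbers $D_1$ and $D$ count, up to constants, the mean parameters and all parameters. A statement holds for *generic* designs if it holds for Lebesgue almost every $X$. The symbols $c$ and $C$ denote positive absolute constants that may change between appearances, and $C_K$ depends only on $K$.

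### 2.2 Loss functions

For the regression function we use the standardized loss

$$L(\hat M)=\|\hat M-M\|_\Sigma^2 .$$

The estimator $\hat M=Y$, which ignores the predictors, has loss distributed as $\chi^2_{Nrm}$.

For the whole parameter we use the Bhattacharyya distance between the densities $f_\theta$ of $Y$:

$$B(\hat\theta,\theta)=-\log\int\sqrt{f_{\hat\theta}f_\theta}=\tfrac14\|\hat M-M\|^2_{\hat\Sigma+\Sigma}+\tfrac N2\,\gamma(\Sigma^{-1/2}\hat\Sigma\Sigma^{-1/2}).$$

Here $\gamma(S)=\sum_i\log\cosh(z_i/2)$, where the $z_i$ are the logarithms of the eigenvalues of $S$. We also write $\mathrm{dist}(S,S')=\|\log(S^{-1/2}S'S^{-1/2})\|_s$.

The model and all three losses are invariant under $Y\mapsto A_1YA_2^T$ with $A_1,A_2$ nonsingular. In particular, they do not depend on the units of the rows and columns.

### 2.3 Model estimation

The log-likelihood of the contrasts is $\ell(M,\Sigma)=-\frac N2\log|\Sigma|-\frac12\|Y-M\|_\Sigma^2$. Maximizing it gives the MLE of Ding and Cook, with $\hat\Sigma$ multiplied by $n/N$. To avoid questions of attainment, we call $\hat\theta$ an MLE if $2\ell(\hat\theta)$ is within 1 of its supremum.

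Our second estimator selects the covariance by checking that residual sums of squares have the right size on all sufficiently large blocks. The idea resembles the multiresolution criterion of Davies and Kovac (2001). For semi-orthogonal $U\in\mathbb R^{r\times a}$ and $V\in\mathbb R^{m\times b}$, define

$$R_\Sigma(U,V)=\inf_{M'\in\mathcal M}\big\|U^T\Sigma_1^{-1/2}(Y-M')\Sigma_2^{-1/2}V\big\|^2 .$$

Call $(a,b)$ *admissible* if $2a/r+b/m\ge1$ and $a/r+2b/m\ge1$. With $C_0$ a large absolute constant, put

$$\epsilon_{ab}^2=C_0\{\rho+w(1/a+1/b)\}/N .$$

The *calibrated estimator* $\tilde\Sigma$ is any positive definite Kronecker product satisfying

$$\left|\frac{R_{\tilde\Sigma}(U,V)}{Nab}-1\right|\le\epsilon_{ab}\tag{2.2}$$

for all admissible $(a,b)$ with $\epsilon_{ab}\le1/2$ and all $U,V$.

When $N$ is close to $w$, the thinnest blocks escape (2.2), and we add a cruder requirement for them. Let $R^\circ$ denote the same statistic computed from the first $p_1+q$ contrasts. We require

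$$\tau d\le R^\circ_{\tilde\Sigma}(U,v)\le d/\tau\tag{2.3}$$

for all semi-orthogonal $U\in\mathbb R^{r\times(r-k)}$ and unit vectors $v\in\mathbb R^m$. We also require the corresponding condition for the transposed model. The constants $k,q,\tau$ are specified in Supplement Section C.

Finally, $\tilde M\in\mathcal M$ is the generalized least squares fit, minimizing $\|Y-M'\|^2_{\tilde\Sigma}$ to within 1.

## 3 Envelope models for matrix-variate regressions

The envelope model of dimensions $u_1,u_2\ge1$ is the submodel of (2.1) in which, for $j=1,2$, $\mathrm{span}(\beta_j)$ lies in a $u_j$-dimensional reducing subspace of $\Sigma_j$. It follows that $\beta_j$ has rank at most $s_j=\min(u_j,p_j)$. For this model we redefine

$$\begin{gathered}\mathcal M=\{\beta_1X\beta_2^T:\mathrm{rank}(\beta_j)\le s_j\},\qquad D_1=s_1(r+p_1)+s_2(m+p_2),\\ w=\max(s_1,s_2)+(s_1p_1+s_2p_2)/d,\end{gathered}\tag{3.1}$$

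and keep $D=D_1+r^2+m^2$. The envelope MLE maximizes $\ell$ over the envelope model. The calibrated estimator is defined as before, using (3.1).

## 4 Theoretical properties

We begin with model (2.1) and samples below the threshold.

**Theorem 1.** *Suppose that the design is generic and $N\le\max(p_1,p_2)$.*

*(a) Up to null sets, $\hat M=Y$ is the only estimator whose expected loss $L$ is bounded over the parameter space. The minimax risk is therefore exactly $Nrm$.*

*(b) For every estimator, the largest expected loss over parameters whose $\Sigma$ has condition number at most $\kappa$ is at least*
$$Nrm\left(\frac{\sqrt\kappa-1}{\sqrt\kappa+\sqrt{\max(r,m)}}\right)^2 .$$

*(c) For every estimator and every $x>0$, $\sup_\theta P_\theta(L>x)\ge\frac12P(\chi^2_{Nrm}>x)$ and $\sup_\theta P_\theta(B>x)=1$.*

*(d) The likelihood is unbounded for every $Y$.*

Part (b) shows that nearly singular covariances are not needed. A condition number of $\max(r,m)$ already forces a risk of the order of that of the raw data.

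Our main result shows that this obstruction disappears almost immediately above the threshold. Let $\omega=(2d)^{C\sqrt{\rho/N}}$. This factor is bounded by an absolute constant when $N\ge\rho\log^2(2d)$.

**Theorem 2.** *The following statements hold for every parameter value, with probability at least $1-Ce^{-d}$.*

*(a) Let the design be arbitrary and $N\ge C(w+\rho)$. Then (2.2) has a solution, and every solution satisfies*
$$\mathrm{dist}(\tilde\Sigma,\Sigma)\le C\big\{\sqrt{w/N}+\sqrt{\rho/N}\,\log(2d)\big\},\qquad L(\tilde M)\le C\omega D_1 .$$

*(b) Let the design be generic, $\max(r,m,p_1,p_2)\le Kd$ and*
$$N\ge\max(p_1,p_2)+C_K .$$
*Then the calibrated estimator exists and satisfies $L(\tilde M)\le C_K\,\omega D_1$.*

When $r,m$ and $w$ are of the same order, $\omega$ is bounded. Theorems 1 and 2(b) then locate the transition from $Nrm$ to $rp_1+mp_2$ within a bounded number of observations.

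The loss $L$ also controls the coefficients. Suppose that $X$ has independent standard normal entries and $N\ge C(p_1+p_2)$. Each entry of a standardized difference of two fits is the inner product of an $X_i$ with a matrix of rank at most two. By the restricted isometry bound of Candès and Plan (2011), with high probability $L/N$ is within a constant factor of $\|\Sigma^{-1/2}(\hat\beta_2\otimes\hat\beta_1-\beta_2\otimes\beta_1)\|^2$ for every fit in $\mathcal M$.

We turn next to maximum likelihood.

**Theorem 3.** *Let the design and the true parameter $\theta$ be arbitrary, and let $N\ge C(w+\rho)$. With probability at least $1-e^{-D}$,*
$$\ell(\theta')-\ell(\theta)\le CD-cB(\theta',\theta)\quad\text{for all }\theta'.$$
*In particular, the likelihood is bounded and every MLE satisfies $B(\hat\theta,\theta)\le CD$.*

The sample size is optimal up to the constant, because for generic designs the likelihood is unbounded if $N\le w$ or $N<\rho$. The proof also gives $L(\hat M)\le Ce^{CD/(Nd)}D_1$ for the MLE in (2.1), with probability at least $1-2e^{-D_1}$. This is of order $D_1$ when the four dimensions are comparable.

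The rates $D_1$ and $D$ cannot be improved.

**Proposition 1.** *Let the design be generic and $N\ge w$. For every estimator there is a parameter with $\Sigma=I$ at which $P(L\ge cD_1)\ge1-e^{-cD_1}$. If also $N\ge\rho$, there is a parameter at which $P(B\ge cD)\ge1-e^{-cD}$.*

The last result describes the effect of enveloping.

**Theorem 4.** *Consider the envelope model with the definitions (3.1).*

*(a) The conclusions of Theorem 1 hold for generic designs when $N\le\max(s_1,s_2)$.*

*(b) Theorem 2(a) holds, and Theorem 3 holds for the envelope MLE.*

*(c) Proposition 1 holds with $D_1$ replaced by $rs_1+ms_2$, also in the definition of $D$.*

Suppose that $r$ and $m$ are comparable and $p_1,p_2=O(d)$. The sample size needed is then of order $\max(s_1,s_2)$, and the upper and lower rates agree, up to the factor $\omega$ for the loss $L$. Thus envelopes of bounded dimension restore the bounded sample size suggested by (1.1). This gain comes from the rank restriction, and is separate from the variance reduction studied by Ding and Cook.

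These results have limits. Theorem 1 concerns the worst case, so a local maximum of the likelihood may still perform well at particular parameter values. We do not show that either estimator can be computed in polynomial time. We also do not determine the best $C_K$, whether $\omega$ can be removed, or whether $N\ge c\rho$ is necessary for the loss $L$ alone.

# SUPPLEMENTARY MATERIALS

## A Preliminaries

We treat both models together, so that Theorem 4 is proved along with the other results. Let $(\alpha_1,\alpha_2,\alpha_0)$ equal $(p_1,p_2,0)$ for (2.1) and $(s_1,s_2,s_1p_1+s_2p_2)$ for the envelope model. Put $\nu_{ab}=\alpha_1a+\alpha_2b+\alpha_0$. Then $D_1=\nu_{rm}$ and $w=\max(\alpha_1,\alpha_2)+\alpha_0/d$. Two properties of $\mathcal M$ will be used.

- For all square matrices $A_1$ and $A_2$, $A_1\mathcal MA_2^T\subseteq\mathcal M$.
- If $U$ and $V$ have $a$ and $b$ columns, then $U^T\mathcal MV$ lies in the image of a polynomial map of degree at most 4 in $\nu_{ab}$ variables. In the envelope case, write each low-rank coefficient as a product of two factors.

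In Sections C and D we assume, by invariance and transposition, that the true covariance is $I$ and that $r\ge m=d$. For a candidate covariance $\Sigma'$, let $\lambda_1\ge\dots\ge\lambda_r$ and $\psi_1\ge\dots\ge\psi_m$ be the logarithms of the eigenvalues of $\Sigma_1'^{-1}$ and $\Sigma_2'^{-1}$. Put $z_{ij}=\lambda_i+\psi_j$.

We use Dudley's entropy bound, Gaussian concentration, the Hanson–Wright inequality and the standard bounds on Gaussian singular values (Vershynin, 2018).

We also use the following theorem of Basu et al. (2005). Let $\mathcal V\subseteq\mathbb R^l$ be a real algebraic set of dimension at most $k$, defined by polynomials of degree at most $t$. Then $s$ further polynomials of degree at most $t$ realize at most $\sum_{j\le k}\binom sj4^j\,t(2t-1)^{l-1}$ sign vectors on $\mathcal V$.

The next lemma combines this theorem with the random separation argument of Dudley (1978). See Zhang and Kileel (2023) for related covering bounds.

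**Lemma 1.** *Let $\mathcal V$ be as above with $t=9$, and let $F$ be a polynomial map of degree at most 9 into a Euclidean space. For $0<\delta\le1$, the part of $F(\mathcal V)$ in any ball of radius $\varrho$ can be partitioned into at most $C^l(C/\delta)^{2k}$ sets of diameter at most $\delta\varrho$.*

*Proof.* Take the unit ball, and suppose that it contains $n_0\ge2$ points of $F(\mathcal V)$ at mutual distances greater than $\delta/2$. An affine function with independent standard normal coefficients has opposite signs at two given points with probability at least $c\delta$. By a union bound, some $s\le C\delta^{-1}\log n_0$ affine functions separate all pairs. Composing them with $F$ gives, for $0<y\le1$,
$$n_0\le17^l\sum_{j\le k}\binom sj4^j\le17^l(4/y)^ke^{ys}.$$
Choose $y=c\delta$ so that $ys\le\frac12\log n_0$, and solve for $n_0$. A maximal separated set yields the partition. ∎

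**Lemma 2.** *Let $F$ be a polynomial map of degree at most 8 on $\mathbb R^k$, and let $\zeta$ be a centered normal vector with covariance at most $2I$. With probability at least $1-e^{-x}$,*
$$\langle\zeta,T\rangle\le C\sqrt{k+x}\,\|T\|\quad\text{for all }T\in F(\mathbb R^k).$$

*Proof.* The unit vectors $T/\|T\|$ lie in the image of $(t,y)\mapsto tF(y)$. By Lemma 1 their covering numbers are at most $(C/\delta)^{2k+2}$. Apply Dudley's bound and Gaussian concentration. ∎

## B Proof of Theorem 1

By transposition, assume $N\le p_1$. For a generic design there is a vector $\beta\in\mathbb R^{p_2}$ such that $X(\beta)$ has rank $N$. Given a unit vector $v\in\mathbb R^m$, a number $\kappa>1$ and $G=(g_1,\dots,g_N)\in\mathbb R^{r\times N}$, set

$$\beta_1=\sqrt{1-1/\kappa}\;GX(\beta)^\dagger,\quad\beta_2=v\beta^T,\quad\Sigma_1=I,\quad\Sigma_2=I-(1-1/\kappa)vv^T.\tag{B.1}$$

Then $M_i=\sqrt{1-1/\kappa}\,g_iv^T$. If $N\le s_1$, this parameter also belongs to the envelope model. Indeed, $\beta_1$ has rank at most $s_1$, every subspace reduces $\Sigma_1$, and every subspace containing $v$ reduces $\Sigma_2$.

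Give $G$ independent standard normal entries. For every $v$ and $\kappa$, the marginal law of $Y$ is then the standard normal law $P_0$, which is also its law at $\theta=(0,I)$. Under (B.1),

$$\|(\hat M-Y)(v)\|\le\kappa^{-1/2}\{L(\hat M)^{1/2}+\chi\},\tag{B.2}$$

where $\chi^2=\kappa\|E(v)\|^2$ has the $\chi^2_{Nr}$ distribution.

Let $\mathcal R$ be the largest risk over parameters with condition number at most $\kappa$. Take second moments in (B.2) and sum over an orthonormal basis of vectors $v$. This gives

$$(E_0\|\hat M-Y\|^2)^{1/2}\le\sqrt{m/\kappa}\,(\sqrt{\mathcal R}+\sqrt{Nr}).$$

If the risk is bounded, letting $\kappa\to\infty$ proves (a). Since $E_0\|\hat M\|^2\le\mathcal R$ and $E_0\|Y\|^2=Nrm$, we also have

$$\sqrt{Nrm}\le\sqrt{\mathcal R}+\sqrt{m/\kappa}\,(\sqrt{\mathcal R}+\sqrt{Nr}).$$

Rearranging proves (b).

For (c), put $\pi=\sup_\theta P_\theta(L>x)$. Letting $\kappa\to\infty$ in (B.2) gives $P_0\{(\hat M-Y)(v)\ne0\}\le\pi$ for each $v$. A nonzero array $Z$ has $Z(v)\neq0$ for almost every $v$, so averaging over $v$ gives $P_0(\hat M\ne Y)\le\pi$. Hence
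$$\pi\ge P_0(\|\hat M\|^2>x)\ge P(\chi^2_{Nrm}>x)-\pi .$$
Moreover, the marginal law of $\hat\Sigma$ does not depend on $\kappa$, while $B\to\infty$ as $\kappa\to\infty$ for each fixed $\hat\Sigma$. This proves (c). Giving $\sqrt n\,\mu$ the same prior as each $M_i$ shows that (a)–(c) also cover estimators that use the sample mean.

For (d), replace $\beta_1$ in (B.1) by $Y(v)X(\beta)^\dagger$. Then $(Y-M)(v)=0$, and $\ell$ equals $\frac{Nr}2\log\kappa$ plus a constant. ∎

## C Proof of Theorem 2

We first show that the true covariance satisfies the calibration conditions. We then show that any two solutions are close, and finally bound the error of generalized least squares.

### C.1 The true covariance is a solution

**Lemma 3.** *If $C_0$ is large enough, the true covariance satisfies (2.2) with probability at least $1-Ce^{-d}$.*

*Proof.* Fix an admissible pair. Admissibility gives $(r-a)/b\le2\rho$, $(m-b)/a\le2\rho$ and $\max(a,b)\ge d/3$. Consequently
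$$t:=a(r-a)+b(m-b)+\nu_{ab}+6\rho ab\le Cab\{\rho+w(1/a+1/b)\},$$
and $t\ge2r$.

Write $P_U=UU^T$ if $a\le r/2$. Otherwise write $P_U=I-WW^T$, where $W$ has $r-a$ orthonormal columns. Either description uses at most $2a(r-a)$ variables. Treat $P_V$ similarly.

By the volume bound, the pairs $(P_U,P_V)$ have spectral-norm $2^{-h}$-nets of cardinality at most $e^{C(h+1)t}$, for $h\ge0$. Chain $\|P_UEP_V\|^2$ along these nets. Each link at level $h$ is a quadratic form in $E$ with trace zero, rank at most $2Nab$ and spectral norm at most $C2^{-h}$. Apply the Hanson–Wright inequality with exponent $C(h+1)t$ at level $h$, and sum over $h$. With probability at least $1-Ce^{-t}$,

$$\sup_{U,V}\big|\|U^TEV\|^2-Nab\big|\le C(\sqrt{Nabt}+t).\tag{C.1}$$

Next consider the arrays $T=P_U(M'-M)P_V$, as $U$, $V$ and $M'\in\mathcal M$ vary. If $a\le r/2$, write $P_U\beta_1'=U(U^T\beta_1')$ and treat $U^T\beta_1'$ as the free coefficient. If $a>r/2$, keep $\beta_1'$ as the free coefficient, which at most doubles the number of its variables. Do the same on the right. The arrays $T$ then lie in a polynomial image of degree at most 8 in at most $2t$ variables. By Lemma 2, with probability at least $1-e^{-t}$,
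$$\|U^T(Y-M')V\|^2=\|U^TEV\|^2-2\langle E,T\rangle+\|T\|^2\ge\|U^TEV\|^2-Ct$$
for all $U,V,M'$. Taking $M'=M$ gives $R_I(U,V)\le\|U^TEV\|^2$.

Together with (C.1), these bounds imply (2.2) for this pair when $C_0$ is large. There are at most $rm\le e^r$ pairs, so a union bound completes the proof. ∎

**Lemma 4.** *Consider model (2.1) with a generic design and $\max(r,m,p_1,p_2)\le Kd$. Fix $k$, and let $q=\lceil4K\rceil+2k+2$ and $N\ge w+q$. There is $\tau=\tau(K,k)>0$ such that, if $d\ge2q(q+k)$, the true covariance satisfies (2.3) with probability at least $1-2e^{-d}$.*

*Proof.* All arrays are restricted to the first $p_1+q$ contrasts. Constants $C'$ depend only on $K$ and $k$. The proof does not use $r\ge m$, so it also covers the transposed condition.

By a net argument on three spheres, with probability at least $1-e^{-d}$,

$$\|E(v)g\|\le C'\sqrt d\,\|v\|\,\|g\|\quad\text{for all }v,g.\tag{C.2}$$

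We work on this event.

*Upper bound.* Given $v$, approximate $\beta_2^Tv$ by vectors $\beta$ for which $X(\beta)$ has rank $p_1$. Let $G_\beta$ be an orthonormal basis of the null space of $X(\beta)$, so that $G_\beta$ has $q$ columns. Regressing on the rows of $X(\beta)$ gives $R_I^\circ(U,v)\le\|Y(v)G_\beta\|^2$. A limit point $G$ of the $G_\beta$ satisfies $M(v)G=0$. Hence $R_I^\circ(U,v)\le\|E(v)G\|^2\le C'd$.

*Lower bound.* Consider the algebraic set
$$\mathcal G=\{(\beta,G):\ \|\beta\|=1,\ G\in\mathbb R^{(p_1+q)\times q},\ G^TG=I_q,\ X(\beta)G=0\}.$$
For fixed $(\beta,G)$, the linear map $X\mapsto X(\beta)G$ is onto. By parametric transversality, for almost every $X$ the last equation imposes $p_1q$ independent conditions. Thus $\dim\mathcal G\le p_2+q^2$.

For every $M'\in\mathcal M$ and every $v$, some $(\beta,G)\in\mathcal G$ satisfies $M'(v)G=0$, and then $\|U^T(Y-M')(v)\|\ge\|U^TY(v)G\|$. It therefore suffices to bound $\|U^TY(v)G\|$ from below on $\mathcal G$.

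Suppose that $\|U^TY(v)G\|\le\delta\sqrt d$, where $\delta\le1$. Factor $(I-UU^T)Y(v)G=W_1W_2$, with $W_1\in\mathbb R^{r\times k}$ and $W_2\in\mathbb R^{k\times q}$, and set
$$T=\{W_1W_2-M(v)G\}/\sqrt d .$$
Then $\|E(v)G-\sqrt d\,T\|\le\delta\sqrt d$, and (C.2) gives $\|T\|\le C'$.

The triple $(v,G,T)$ is a fixed quadratic function of $(v,\beta,G,W_1,W_2)$. These arguments range over a deterministic algebraic set in at most $C'd$ variables, of dimension at most
$$k_0=m+p_2+q^2+k(r+q).$$
By Lemma 1, the triples with $\|T\|\le C'$ have a deterministic $\delta$-net of size at most $e^{C'd}\delta^{-2k_0}$. The net may depend on $M$, but this bound does not.

By (C.2), some net point $(v_0,G_0,T_0)$ satisfies
$$\|E(v_0)G_0-\sqrt d\,T_0\|\le C'\delta\sqrt d .$$
The matrix $E(v_0)G_0$ has $rq$ independent standard normal entries. At each net point, this event therefore has probability at most $(C'\delta)^{rq}$. Our choices give $2k_0\le r(4K+2k+1)\le r(q-1)$. The total probability is at most $e^{C'd}\delta^r$, which is below $e^{-d}$ for a small constant $\delta$. Take $\tau=\min(\delta^2,1/C')$. ∎

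### C.2 All solutions are close

The following doubling argument is in the spirit of the expansion arguments of Franks et al. (2026). It uses only monotonicity of $R_\Sigma$.

Suppose that $I$ and $\Sigma'$ both satisfy (2.2). Let $U$ and $V$ contain the leading $a$ and $b$ eigenvectors of $\Sigma_1'^{-1}$ and $\Sigma_2'^{-1}$. Then $R_{\Sigma'}(U,V)\ge e^{\lambda_a+\psi_b}R_I(U,V)$. The trailing eigenvectors give a corresponding upper bound. Since $\log\{(1+\epsilon)/(1-\epsilon)\}\le3\epsilon$ for $\epsilon\le1/2$, every pair in (2.2) satisfies

$$\lambda_a+\psi_b\le3\epsilon_{ab},\qquad\lambda_{r+1-a}+\psi_{m+1-b}\ge-3\epsilon_{ab}.\tag{C.3}$$

For $0<x\le1/2$, let $\lambda^+(x)$ and $\lambda^-(x)$ be the $\lceil xr\rceil$-th largest and smallest of the $\lambda_i$. Define $\psi^\pm(x)$ in the same way, using $\lceil xm\rceil$. Rescale the two factors of $\Sigma'$ so that $\lambda^-(1/2)=0$, and put

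$$\phi(x)=\max\{\lambda^+(x),-\lambda^-(x),\psi^+(x),-\psi^-(x)\},\qquad \epsilon(x)^2=\frac{C_0}N\Big(\rho+\frac{2w}{xd}\Big).$$

Fix an integer $1\le J\le d$, and let $x_*$ be the largest number of the form $2^{-h}$, $h\geq1$, with $x_*d\le J$. Then $x_*d\ge J/2$. Assume that

$$C_0(\rho+4w/J)/N\le1/4,\tag{C.4}$$

so that $\epsilon(x)\le1/2$ for $x\ge x_*$.

First apply (C.3) to the admissible pair $(\lceil r/2\rceil,\lceil m/2\rceil)$. Since $\lambda^+(1/2)\ge\lambda^-(1/2)=0$ and $\psi^+(1/2)\ge\psi^-(1/2)$, we obtain $\phi(1/2)\le6\epsilon(1/2)$.

For $x_*\le x\le1/4$, the pair $a=\lceil xr\rceil$, $b=m+1-\lceil2xm\rceil$ is admissible, because $m-b<2xm\le2am/r$ and $b\ge m/2$. It also has $\epsilon_{ab}\le\epsilon(x)$. Hence (C.3) gives
$$\lambda^+(x)\le-\psi^-(2x)+3\epsilon(x),\qquad-\lambda^-(x)\le\psi^+(2x)+3\epsilon(x).$$
The same inequalities hold with $\lambda$ and $\psi$ interchanged. Thus $\phi(x)\le\phi(2x)+3\epsilon(x)$. Summing over dyadic $x$ yields

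$$\phi(x_*)\le C\big\{\sqrt{\rho/N}\,\log(2d)+\sqrt{w/N}\big\}.\tag{C.5}$$

For part (a), take $J=1$, so that (C.4) follows from the hypothesis. Then $\lceil x_*m\rceil=1$, and $\max_j|\psi_j|\le\phi(x_*)$. The admissible pair $(1,m)$ in (C.3) gives $\max_i|\lambda_i|\le\phi(x_*)+3\epsilon_{1m}$. This proves the stated bound on $\mathrm{dist}(\tilde\Sigma,\Sigma)$.

For part (b), take $J=\lceil32C_0\rceil$ and $k=\lceil JK\rceil$, with $q$ and $\tau$ as in Lemma 4. If $d<2q(q+k)$, then $w+\rho$ is bounded in terms of $K$. In that case omit (2.3) and enlarge $C_K$ until part (a) applies.

Otherwise, (C.4) holds because $N\ge w$ and we may take $C_K\ge8C_0K$. Since $\lceil x_*r\rceil\le k$, both $|\lambda_{k+1}|$ and $|\lambda_{r-k}|$ are at most $\phi(x_*)$. The comparison that gave (C.3), now applied to (2.3), yields
$$\lambda_{r-k}+\psi_1\le2\log(1/\tau),\qquad\lambda_{k+1}+\psi_m\ge-2\log(1/\tau).$$
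This bounds all the $\psi_j$, and the transposed condition bounds all the $\lambda_i$. By (C.5),
$$\mathrm{dist}(\tilde\Sigma,\Sigma)\le C_K+C\sqrt{\rho/N}\,\log(2d).$$

### C.3 Generalized least squares

Let $\tilde\Sigma$ be any Kronecker covariance, possibly depending on the data, with $\mathrm{dist}(\tilde\Sigma,I)\le h$. Put $\Delta=\tilde M-M$. The definition of $\tilde M$ gives
$$e^{-h}\|\Delta\|^2\le\|\Delta\|_{\tilde\Sigma}^2\le2\langle E,\tilde\Sigma_1^{-1}\Delta\tilde\Sigma_2^{-1}\rangle+1 .$$
The array $\tilde\Sigma_1^{-1}\Delta\tilde\Sigma_2^{-1}$ belongs to the deterministic set $\mathcal M-\mathcal M$, which is a polynomial image in $2D_1$ variables. Its norm is at most $e^h\|\Delta\|$. By Lemma 2, with probability at least $1-e^{-D_1}$ and simultaneously for all $\tilde\Sigma$,

$$L(\tilde M)=\|\Delta\|^2\le Ce^{4h}D_1.\tag{C.6}$$

Substituting the bounds of Section C.2 proves Theorem 2. Taking $h=0$ gives the known-covariance bound quoted in Section 1, for every $N$. ∎

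## D Proof of Theorem 3

We bound the square root of the likelihood ratio on the cells of a partition, as in Wong and Shen (1995). The main task is to count cells when the candidate covariance is far from the truth.

The function $g(z)=\log\cosh(z/2)$ is even and convex, and $g(z)/z^2$ decreases for $z>0$. It satisfies

$$g(x+y)\le2g(x)+2g(y),\qquad\tfrac12\tanh^2(z/2)\le g(z)\le z^2/8,\qquad|z|\le2g(z)+2.\tag{D.1}$$

Averaging the identity $z_{ij}=z_{ij'}+z_{i'j}-z_{i'j'}$ over $i'$ and $j'$ gives

$$\max_{i,j}|z_{ij}|\le6+6\gamma(\Sigma')/d.\tag{D.2}$$

**Lemma 5.** *Let $0<\eta\le1$, and let $\mathcal N$ be a set of $k\times k$ positive definite matrices that is $\eta$-separated in $\mathrm{dist}$. Then*
$$\sum_{S\in\mathcal N}\exp\{-Ck\gamma(S)/\eta^2\}\le e^{Ck^2}.$$

*Proof.* The measure $\pi(dS)=|S|^{-(k+1)/2}dS$ is invariant under congruence. Hence all open balls of radius $\eta/2$ have the same measure, say $\pi_0$.

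Let $W_1,W_2$ be independent Wishart$(t,I_k)$ matrices. Then $W_2^{-1/2}W_1W_2^{-1/2}$ has the matrix beta type II distribution (Gupta and Nagar, 2000, Chapter 5). Its density with respect to $\pi$ is proportional to $|S|^{t/2}|I+S|^{-t}$, and hence to $e^{-t\gamma(S)}$.

For $t=\lceil Ck/\eta^2\rceil$, the singular value bounds put this matrix within distance $\eta/2$ of $I$ with probability at least $1/2$. Therefore $\int e^{-t\gamma}d\pi\le2\pi_0$. The balls around the points $S\in\mathcal N$ are disjoint. On each of them $\gamma\le2\gamma(S)+k\eta^2$, by eigenvalue monotonicity and (D.1). Thus $\sum_Se^{-2t\gamma(S)}\le2e^{tk\eta^2}$. ∎

By Markov's inequality, it suffices to prove

$$E\sup_{\theta'}\exp\big[\tfrac12\{\ell(\theta')-\ell(\theta)\}+cB(\theta',\theta)\big]\le e^{CD}.\tag{D.3}$$

The supremum is over all $M'\in\mathcal M$ and all Kronecker $\Sigma'$, so it includes the envelope model.

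**Step 1: covariance cells.** Normalize $|\Sigma_2'|=1$. Jensen's inequality and (D.1) give $m\gamma(\Sigma_1')\le\gamma(\Sigma')$ and $r\gamma(\Sigma_2')\le4\gamma(\Sigma')$.

Let $\eta^2=C_1r/(Nm)$. Choose a maximal $\eta$-separated set for each factor, and let $\Sigma^0$ range over the resulting Kronecker products. For a sufficiently large absolute constant $C_1$, Lemma 5 gives

$$\sum_{\Sigma^0}e^{-N\gamma(\Sigma^0)/8}\le e^{CD}.\tag{D.4}$$

Fix this $C_1$. Then $\eta^2Nrm\le CD$, and the hypothesis $N\ge C\rho$ makes $\eta$ as small as we need.

**Step 2: mean cells.** Fix $\Sigma^0$ and work in its eigenbasis, with $z_{ij}$ referring to $\Sigma^0$. Write $\gamma_0=\gamma(\Sigma^0)$, $|\Delta|=\|\Delta\|_{I+\Sigma^0}$ and $y_i=\max(z_{i1},0)$.

For integers $0\le h\le y_1$, let $P_h$ retain the rows with $y_i\ge h$. Let $a_h$ be their number, and put $k_h=\nu_{a_hm}$. The $k_h$ are nonincreasing and $k_0=D_1$. On entry $(i,j)$, the weights of the two squared norms have ratio $1+e^{z_{ij}}\le2e^{y_i}$. Therefore

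$$\|\Delta\|_{\Sigma^0}^2\le2e\sum_he^h|P_h\Delta|^2.\tag{D.5}$$

By (D.1) and (D.2),

$$\Lambda:=\sum_hk_h\le\alpha_1\Big(r+\sum_iy_i\Big)+(\alpha_2m+\alpha_0)(1+y_1)\le7D_1+8w\gamma_0.\tag{D.6}$$

For each integer $t\ge1$, consider the shell of $M'\in\mathcal M$ with $(t-1)D_1\le|M'-M|^2<tD_1$. Lemma 1 splits it into at most $(Ct)^{D_1}$ sets of squared $|\cdot|$-diameter at most $k_0$.

Now refine these sets successively. Suppose that differences within a set satisfy $e^{h-1}|P_{h-1}\Delta|^2\le k_{h-1}$. The set $P_h\mathcal M$ lies in a polynomial image in $k_h$ variables. By Lemma 1, splitting into at most
$$(Ck_{h-1}/k_h)^{k_h}\le e^{Ck_{h-1}}$$
parts achieves $e^h|P_h\Delta|^2\le k_h$.

In total, the shell is divided into at most $t^{D_1}e^{C\Lambda}$ sets. By (D.5), each has squared $\|\cdot\|_{\Sigma^0}$-diameter at most $2e\Lambda$.

A *cell* consists of the $\theta'$ whose mean lies in one of these sets and whose covariance factors are within $\eta$ of those of $\Sigma^0$. The cells cover the parameter space. Choose $M^0$ in the mean set, and put $\theta^0=(M^0,\Sigma^0)$ and $B_0=B(\theta^0,\theta)$. By (D.1) and the diameter bounds,

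$$B_0\ge\tfrac N2\gamma_0+\tfrac14(t-1)D_1,\qquad B(\theta',\theta)\le C(B_0+D)\ \text{ on the cell}.\tag{D.7}$$

**Step 3: one cell.** Let $Q$ have density $e^{B_0}\sqrt{f_{\theta^0}f_\theta}$, and let $W$ be the supremum of $\ell(\theta')-\ell(\theta^0)$ over the cell. Then

$$E\sup_{\rm cell}e^{\{\ell(\theta')-\ell(\theta)\}/2}=e^{-B_0}E_Qe^{W/2}.\tag{D.8}$$

Let $\xi\in\mathbb R^{Nrm}$ be $Y-M^0$ standardized by $\Sigma^0$. Under $Q$, its coordinates are independent and normal, with variances $1+\tanh(z_{ij}/2)\le2$. Its mean $\bar\xi$ satisfies $\|\bar\xi\|^2\le|M^0-M|^2\le4B_0$. By (D.1), $\|\mathrm{cov}(\xi)-I\|^2\le2N\gamma_0\le4B_0$.

For $\theta'$ in the cell, let $\delta$ be $M'-M^0$ standardized in the same way, so that $\|\delta\|^2\le2e\Lambda$. Put
$$I+H=I_N\otimes\{(\Sigma^0)^{1/2}\Sigma'^{-1}(\Sigma^0)^{1/2}\}.$$
Since $\log|I+H|\le\mathrm{tr}H$ and $I+H>0$,

$$\ell(\theta')-\ell(\theta^0)\le\tfrac12(\mathrm{tr}H-\xi^TH\xi)+\xi^T\delta+\xi^TH\delta.\tag{D.9}$$

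The matrix $H$ is a sum of three terms $I_N\otimes H_2\otimes H_1$, with symmetric factors and $\|H_1\|_s\|H_2\|_s\le C\eta$. Let $\Psi$ be the supremum of $|\xi^TA\xi-\mathrm{tr}A|$ over $A=I_N\otimes H_2\otimes H_1$ with symmetric factors of spectral norm at most 1.

For fixed $A$, the expectation of $\xi^TA\xi-\mathrm{tr}A$ is at most $2\sqrt{NrmB_0}+4B_0$ in absolute value. The expression is bilinear in $(H_1,H_2)$. Hence $\Psi$ is at most twice its maximum over $1/4$-nets, which contain at most $9^{r^2+m^2}$ pairs. The Hanson–Wright inequality and the normal tail bound give, with $Q$-probability at least $1-e^{-x}$,
$$\Psi\le C\sqrt{Nrm(B_0+D+x)}+C(B_0+D+x).$$
By Lemma 2, with $Q$-probability at least $1-e^{-x}$,
$$\sup_{\rm cell}\xi^T\delta\le C\sqrt{\Lambda(B_0+D+x)}.$$
Finally, $\xi^TH\delta\le C\eta^2(Nrm+\Psi)+\|\delta\|^2$.

Insert these bounds in (D.9), and use $\eta^2Nrm\le CD$ and the smallness of $\eta$. With $Q$-probability at least $1-2e^{-x}$,
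$$W\le\tfrac12(B_0+x)+C(D+\Lambda).$$
Integrating the tail gives $E_Qe^{W/2}\le e^{B_0/4+C(D+\Lambda)}$. By (D.7) and (D.8), for small $c$ the cell contributes at most $e^{-B_0/2+C(D+\Lambda)}$ to (D.3).

**Step 4: summation.** The cells attached to $\Sigma^0$ contribute at most
$$e^{-N\gamma_0/4+C(D+\Lambda)}\sum_{t\ge1}\big(te^{-(t-1)/8}\big)^{D_1}\le e^{-N\gamma_0/8+CD},$$
by (D.6) and $N\ge Cw$. Summing over $\Sigma^0$ with (D.4) proves (D.3), and hence the theorem.

For the MLE in (2.1), the bound $B\le CD$ and (D.2) give $\mathrm{dist}(\hat\Sigma,\Sigma)\le6+CD/(Nd)$. Its mean is a generalized least squares fit for $\hat\Sigma$, so (C.6) gives the bound on $L$ stated after Theorem 3. ∎

## E Proof of Proposition 1

Fix $\Sigma=I$ and $\beta_2=v\beta^T$, where $X(\beta)$ has rank $p_1$. As $\beta_1$ varies, $M$ fills a linear space of dimension $k=rp_1$. In the envelope model, let only the first $s_1$ columns of $\beta_1$ vary and set the others to zero. For a generic design this gives $k=rs_1$.

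Put the standard normal prior on this space. The posterior is normal with covariance $I/2$. By Anderson's inequality, the loss $L$ of any estimator is stochastically at least $\chi_k^2/2$. Using this prior or its transpose proves the first assertion.

For the second assertion, take any prior and let $\theta,\theta'$ be conditionally independent draws from the posterior. The quantity $e^{-B}$ is the $L^2$ inner product of two root densities. Applying the Cauchy–Schwarz inequality given $Y$, and then Jensen's inequality, yields

$$Ee^{-B(\hat\theta,\theta)}\le\{Ee^{-B(\theta,\theta')}\}^{1/2}.\tag{E.1}$$

For the normal prior above, $Ee^{-B(\theta,\theta')}=Ee^{-\chi_k^2/8}=(4/5)^{k/2}$.

Next take $M=0$, $\Sigma_2=I$ and $\Sigma_1^{-1}\sim\mathrm{Wishart}(t,I_r)$, with $t=Nm\ge r$. These parameters lie in both models. The posterior is Wishart with $2t$ degrees of freedom. With $\mathcal I(s)=\int e^{-s\gamma}d\pi$, the density used in Lemma 5 gives
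$$Ee^{-B(\theta,\theta')}=\mathcal I(5t/2)/\mathcal I(2t).$$

In the coordinates $H=\log S$, the measure $\pi$ has Lebesgue density proportional to
$$\prod_{i<j}\frac{\sinh\{(h_i-h_j)/2\}}{(h_i-h_j)/2},$$
where the $h_i$ are the eigenvalues of $H$. This density is nondecreasing along rays from the origin. Also, $g(az)\ge a^2g(z)$ for $0<a\le1$. The substitution $H\mapsto\sqrt{4/5}\,H$ therefore gives
$$\mathcal I(5t/2)\le(4/5)^{r(r+1)/4}\,\mathcal I(2t).$$

For one of these two priors or their transposes, the right side of (E.1) is at most $e^{-cD}$. Markov's inequality completes the proof of Proposition 1 and of Theorem 4(c). ∎
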